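# Linear Capacity in Spectral Associative Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Venkatesh and Psaltis showed that spectral strategies for storing random binary vectors in a network of $n$ neurons have capacity $n$. Their proof quotes Komlós' theorem that almost all square sign matrices are nonsingular. A self-contained proof is given here, valid for every number of stored vectors up to and including $n$. It rests on one estimate: the probability that a given row and a given column of a random sign matrix each lie in the span of the others is at most $1/\sqrt n$. This estimate follows from the Cauchy–Schwarz inequality. It removes the separate treatment of sparse null vectors found in earlier short proofs of Komlós' theorem.**

## I. Introduction

### A. Associative Networks

An associative network remembers a binary vector by making it a fixed point of its dynamics. How many random vectors $n$ neurons can remember depends on the rule that sets the weights. The outer-product rule studied by Hopfield [1] holds about $n/(4\log n)$ of them [2]. Venkatesh and Psaltis [3] analyzed spectral rules, which make the vectors eigenvectors of the weight matrix. The projection rule of Personnaz *et al.* [4] is closely related.

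The main theorem of [3], Theorem 4 there, states that every spectral strategy has capacity $n$. (The outer-product and algorithm-independent capacities in [3] are quoted from other work and are not treated here.) Its proof shows that $m$ random vectors are stored with probability tending to one for every $m\le n$. The whole difficulty is the linear independence of the vectors, for which [3] cites Komlós [5].

We prove the theorem over this entire range, including the result of Komlós. No cited result is used in the proofs.

### B. Organization

Section II describes the model. Section III states the results and compares the argument with earlier ones. Propositions 1 and 2 are proved in Appendix I, and Theorem 1 in Appendix II. The simplification lies in the proof of Proposition 1. Proposition 2 is a supplement on which the theorem does not depend.

## II. Threshold Networks

### A. The Model

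Let $\mathbb B=\{-1,1\}$. A network is specified by a real $n\times n$ matrix $W$. In state $u\in\mathbb B^n$, neuron $i$ updates to $\operatorname{sgn}(Wu)_i$, where $\operatorname{sgn}t=1$ for $t\ge0$ and $\operatorname{sgn}t=-1$ for $t<0$. A state is *stable* if no update changes it. This notion is the same for synchronous and asynchronous operation.

The vectors to be stored, called *datums* as in [3], are $u^{(1)},\dots,u^{(m)}$. They are independent and uniformly distributed on $\mathbb B^n$. We write $U=[u^{(1)}\cdots u^{(m)}]$.

### B. Storage Capacity

For a given storage algorithm, let $P_S(n,m)$ be the probability that it produces a matrix under which all $m$ datums are stable.

*Definition:* The algorithm has *capacity* $C(n)$ if, for each $\epsilon\in(0,1)$, as $n\to\infty$,

$$P_S(n,m)\to\begin{cases}1,& m\le(1-\epsilon)C(n),\\ 0,& m\ge(1+\epsilon)C(n).\end{cases}$$

## III. Spectral Algorithms

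### A. Linear Independence of the Datums

*Proposition 1:* For all integers $1\le m\le n$ and $1\le L\le n$,

$$P\{\operatorname{rank}U<m\}\le 2^{1-L}+\frac{L^2}{\sqrt n}.\tag{3.1}$$

For $n\ge2$, let $\delta_n$ denote the right side at $L=\lceil\log_2 n\rceil$. Then $\delta_n=O((\log n)^2/\sqrt n)\to0$, so the case $m=n$ gives Komlós' theorem.

Several short proofs of that theorem are known. They include a later argument of Komlós, presented by Cook [6, Sec. 2.1], and those of Tao and Vu [7, Sec. 3] and of Ferber, Kwan, and Sauermann [8, Secs. 2–3]. The last also covers sparse matrices. Each shows, by a union bound over supports, that null vectors with few nonzero components are unlikely. Each then applies the Erdős–Littlewood–Offord inequality [9] to the remaining ones. Ferber's count of null vectors modulo a prime [10], written for symmetric matrices, uses Fourier analysis in place of that inequality, but it too disposes of an exceptional class of vectors by enumeration.

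The present proof has no exceptional class. Call a row *redundant* if it lies in the span of the other rows, and likewise for a column. Take $m=n$, fix all columns but one, and suppose that the vectors orthogonal to the fixed columns involve $s$ coordinates altogether. The remaining column is redundant with probability at most $1/\sqrt s$. This is a poor bound for small $s$, which is why earlier proofs must exclude that case. However, at most $s$ rows can be redundant, and

$$\frac sn\cdot\frac1{\sqrt s}\le\frac1{\sqrt n}\qquad\text{for every }1\le s\le n.$$

A given row and a given column are therefore rarely redundant *together*, whatever the distribution of $s$. Outside an event of probability $2^{1-L}$, a singular matrix has such a pair among its first $L$ rows and first $L$ columns. This yields (3.1).

The ingredients have the following sources.

- Lemma 1 is due to Odlyzko [11]. Tao and Vu [7] use it with a cutoff like $L$, for rows only.
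- Averaging over exchangeable rows appears in [6] and [8].
- Inequality (A.2) is that of Erdős [9], up to a constant. We derive it by the standard argument that bounds the total influence of a monotone Boolean function [12, Ch. 2].

The contribution here is the joint estimate, Lemma 2, and its use with a cutoff on both rows and columns. We know of no earlier proof along these lines.

### B. Spectral Constructions and Their Capacity

Fix arbitrary positive numbers $\lambda^{(1)},\dots,\lambda^{(m)}$, and let $\Lambda$ be the diagonal matrix with these entries. Two constructions are given in [3].

*Strategy 1:* Take $W=U\Lambda(U^TU)^{-1}U^T$.

*Strategy 2:* Append columns from $\mathbb B^n$ to $U$ to form an invertible $n\times n$ matrix $U_a$. Pad $\Lambda$ with zeros to form an $n\times n$ diagonal matrix $\Lambda_a$. Take $W=U_a\Lambda_aU_a^{-1}$.

Both constructions require linearly independent datums. In general, a *spectral strategy* is any rule that is defined exactly when the datums are linearly independent and that then returns a matrix satisfying

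$$WU=U\Lambda.\tag{3.2}$$

This includes the combinations of the two strategies mentioned in [3].

*Theorem 1 (Venkatesh and Psaltis):* Every spectral strategy, and in particular each of Strategies 1 and 2, has capacity $C(n)=n$. More precisely, for $n\ge2$,

a) $P_S(n,m)\ge1-\delta_n$ for every $m\le n$;

b) $P_S(n,m)=0$ for every $m>n$.

*Remarks*

*1) The range of $m$:* Lemma 1 alone gives the known bound $P\{\operatorname{rank}U<m\}\le\sum_{k=1}^{m}2^{k-1-n}<2^{m-n}$. This suffices for $m\le(1-\epsilon)n$, and hence for the bare equality $C(n)=n$. Lemma 2 supplies the full range $m\le n$ obtained in [3]. At $m=n$, storage with probability tending to one is equivalent to Komlós' theorem.

*2) The rate:* The bound $\delta_n$ is far from sharp, and is weaker than the $O(n^{-1/2})$ given by Komlós' later argument. Tikhomirov [13] proved that the singularity probability is $(1/2+o(1))^n$, and a recent preprint [14] gives $(2+o(1))n^22^{-n}$. The capacity theorem requires no rate.

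*3) The converse:* As in [3], part b) holds because more than $n$ vectors cannot be independent. One might try to extend a spectral rule to dependent datums. A positive multiple of the identity does this trivially, but it fixes every state and so records nothing. The next result shows that, above capacity, there is almost never a nonscalar choice.

*Proposition 2:* Fix $\epsilon>0$ and let $m\ge(1+\epsilon)n$. With probability tending to one as $n\to\infty$, every real matrix having all the datums as eigenvectors is a multiple of the identity.

## IV. Conclusion

The linear capacity of the spectral strategies, including the endpoint $m=n$, follows from a count of the binary vectors in a subspace and one application of the Cauchy–Schwarz inequality. Testing a row and a column together makes it unnecessary to show that null vectors have large support.

## Appendix I

The proof of Proposition 1 uses two lemmas.

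*Lemma 1 (Odlyzko):* If $V\subseteq\mathbb R^n$ is a subspace of dimension $d$ and $u$ is uniform on $\mathbb B^n$, then $P\{u\in V\}\le2^{d-n}$.

*Proof:* A matrix whose columns form a basis of $V$ has $d$ independent rows. The corresponding $d$ coordinates determine a vector of $V$, so $|V\cap\mathbb B^n|\le2^d$. □

*Lemma 2:* Let $m=n$. For any $i$ and $k$,

$$P\{\text{row }i\text{ and column }k\text{ of }U\text{ are both redundant}\}\le\frac1{\sqrt n}.$$

*Proof:* Fix $k$ and call this event $A_i$. Permuting the rows shows that $P(A_i)$ does not depend on $i$. It therefore suffices to prove $\sum_iP(A_i)\le\sqrt n$. We bound this sum conditionally on all columns other than $u=u^{(k)}$, and write $P'$ and $E'$ for probability and expectation over $u$.

Among the vectors orthogonal to the $n-1$ fixed columns, choose $a$ with support $S$ of largest size. Every other such vector $b$ is supported within $S$, since otherwise $a+tb$ would have larger support for small $t\ne0$.

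If row $i$ is redundant, then $b^TU=0$ for some $b$ with $b_i\ne0$, so $i\in S$. If column $k$ is redundant, then $h=\langle a,u\rangle$ vanishes. Hence

$$\sum_iP'(A_i)\le|S|\,P'\{h=0\}.\tag{A.1}$$

Write $h=\sum_{j\in S}|a_j|x_j$, where the $x_j=u_j\operatorname{sgn}a_j$ are independent uniform signs. Let $f$ equal $-1$, $0$, or $1$ according as $h$ is negative, zero, or positive. Fix $j\in S$, and let superscripts $\pm$ denote values with $x_j$ set to $\pm1$. Since $h^+>h^-$,

$$f^+-f^-\ge\mathbf 1\{h^+=0\}+\mathbf 1\{h^-=0\}.$$

Halving and taking expectations gives $E'(x_jf)\ge P'\{h=0\}$. Sum over $j\in S$. By Cauchy–Schwarz and $|f|\le1$,

$$|S|\,P'\{h=0\}\le E'\Big(f\sum_{j\in S}x_j\Big)\le\Big[E'\Big(\sum_{j\in S}x_j\Big)^2\Big]^{1/2}=\sqrt{|S|}.\tag{A.2}$$

As $|S|\le n$, (A.1) and (A.2) prove the lemma. □

### Proof of Proposition 1

We may take $m=n$, since dependent columns remain dependent when further random columns are appended.

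Let $R_i$ be the event that row $i$ lies in the span of the $n-i$ rows below it. Let $C_k$ be the event that column $k$ lies in the span of the $n-k$ columns to its right. Lemma 1, applied conditionally on those rows or columns, and Lemma 2 give

$$P(R_i)\le2^{-i},\qquad P(C_k)\le2^{-k},\qquad P(R_i\cap C_k)\le n^{-1/2}.$$

If $U$ is singular, then some $R_i$ and some $C_k$ occur: take the first nonzero coefficient in a linear relation among the rows, and in one among the columns. Either $i>L$, or $k>L$, or both indices are at most $L$. Therefore

$$P\{\det U=0\}\le\sum_{i>L}2^{-i}+\sum_{k>L}2^{-k}+\sum_{i,k\le L}n^{-1/2}\le2^{1-L}+\frac{L^2}{\sqrt n}.\qquad\square$$

### Proof of Proposition 2

Let $n\ge3$. With probability at least $1-\delta_n$, the first $n$ datums form a basis. Condition on such a basis. For $J\subseteq\{1,\dots,n\}$, let $V_J$ be the span of the datums indexed by $J$.

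Suppose a nonscalar matrix has all $m$ datums as eigenvectors. It is diagonal in this basis, and its least frequent diagonal value occupies a set $J$ of size $j$ with $1\le j\le n/2$. All its eigenvectors lie in $V_J\cup V_{J^c}$.

For fixed $J$, Lemma 1 shows that each later datum lies in this union with probability at most $2^{j-n}+2^{-j}\le(3/4)^j$. For $j=1$ this inequality uses $n\ge3$, and for $j\ge2$ it follows from $2\cdot2^{-j}\le(3/4)^j$. The $m-n$ later datums are independent, so the conditional probability that such a matrix exists is at most

$$\sum_{j\ge1}\binom nj(3/4)^{j(m-n)}\le\big(1+(3/4)^{\epsilon n}\big)^n-1\to0.\qquad\square$$

## Appendix II

### Proof of Theorem 1

We first check that Strategies 1 and 2 are spectral strategies. Neither is defined if $\operatorname{rank}U<m$, so suppose $\operatorname{rank}U=m$.

For Strategy 1, $U^TU$ is positive definite, so $W$ exists and satisfies (3.2). For Strategy 2, the set $\mathbb B^n$ spans $\mathbb R^n$, because each coordinate vector is half the difference of two of its members. The datums therefore extend to a basis drawn from $\mathbb B^n$. For any such extension $WU_a=U_a\Lambda_a$, and the first $m$ columns of this identity are (3.2).

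Now take any spectral strategy. Whenever it is defined, (3.2) and $\lambda^{(r)}>0$ give

$$\operatorname{sgn}(Wu^{(r)})_i=\operatorname{sgn}\big(\lambda^{(r)}u_i^{(r)}\big)=u_i^{(r)}\qquad\text{for all }i\text{ and }r.$$

Thus $P_S(n,m)=P\{\operatorname{rank}U=m\}$. This is at least $1-\delta_n$ for $m\le n$ by Proposition 1, and it is zero for $m>n$. Since $\delta_n\to0$, the capacity is $n$. □
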